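# Affine recourse for robust routing with time windows

Claude

*Autonomous unpublished manuscript*

**Keywords:** robust linear programming; affine decision rules; uncertainty polytope; vehicle routing problem; time windows.

**Abstract:** This paper measures what is lost when the service times of a robust routing plan must be affine functions of past delays. The loss is the factor by which the uncertainty set has to be shrunk. We bound it by an absolute constant in three settings. For a route with hard time windows and an arbitrary set of nonnegative delays, the exact worst-case factor is $\mathrm e=2.718\ldots$. For an acyclic network of synchronized routes with hard time windows and a single integer budget $\Gamma$, we find the exact worst-case factor for every $\Gamma$. It equals $3/2$ for $\Gamma=2$ and has supremum $1.865\ldots$. For a route with nonnegative convex costs and an integer budget, an affine rule protects against half of the deviations at no more than twice the optimal multistage worst-case cost. This carries a theorem of Bertsimas, Iancu and Parrilo from boxes to budget polytopes, up to constants. When any two of the three features (arbitrary sets, synchronization, convex costs) are combined, the loss can grow polynomially with the number of legs.

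## 1. Introduction

This paper determines when simple scheduling rules can replace arbitrary recourse in the *robust vehicle routing problem with time windows* ($\mathcal T$-$VRPTW$). In the model of Agra, Christiansen, Figueiredo, Hvattum, Poss and Requejo [1], routes are fixed in advance, and service times are arbitrary functions of the travel times, which range over a polytope $\mathcal T$. Their resource formulation therefore carries one schedule per extreme point of $\mathcal T$, and much of [1] is spent on reducing the number of these points. The usual alternative, which [1] mentions but does not pursue, is the affine recourse of [3]. We ask how much protection that alternative gives up.

Affine recourse has been analyzed in several models. For two-stage covering problems with $n$ uncertain parameters, [4] show that it is exact on simplices and that its worst-case loss is essentially $\sqrt n$. For the budget polytope of [6], [11] obtain the factor $O(\log n/\log\log n)$. Their result requires a nonnegative recourse matrix, which time window constraints do not have. In the multistage case, [5] prove that affine rules are optimal for one-dimensional systems under box uncertainty, and [13] extend this to convex control costs. Exactness in two-stage programs is also the subject of [17]. In project scheduling, affine rules were used by [10], and [15] show that they can be arbitrarily poor. We know of no earlier bound independent of $n$ in any of the three settings studied here.

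With hard time windows, affine recourse can make a feasible plan infeasible, so a cost ratio is not informative. We look instead for the largest $\beta$ such that a plan that withstands a delay set $\Delta$ with arbitrary recourse withstands $\beta\Delta$ with affine recourse. In homogeneous covering problems, $1/\beta$ is the usual approximation ratio.

The basic case in [1] is a route with hard time windows under the budget polytope. It can be generalized in three directions, and we treat all their combinations.

| Generalization | Loss of affine recourse |
|---|---|
| arbitrary set of nonnegative delays | exactly $\mathrm e$ (Theorem 1) |
| synchronized routes sharing one budget | exactly $1/\beta_\Gamma<1.866$ (Theorem 2) |
| nonnegative convex costs | at most 2 in the delays and 2 in the cost (Theorem 3) |
| any two of these | $\Omega(n^{1/3})$ in the delays or in the cost (Theorem 4) |

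All our rules use past delays only. The lower bound in Theorem 1 concerns such rules, while those in Theorems 2 and 4 also hold for affine rules that see the future.

The rules for hard time windows have a simple form. The first does not depend on the uncertainty set. The second interpolates between an early and a late timetable according to the share of the budget already spent. It yields a conservative formulation of the $\mathcal T$-$VRPTW$ with two time variables per node, whatever the value of $\Gamma$.

Section 2 defines the scheduling problem. Section 3 treats general uncertainty sets, Section 4 the budget polytope, and Section 5 convex costs. Section 6 gives the negative results and Section 7 concludes. Two longer proofs are placed in the appendices.

## 2. The scheduling problem

Once the routes are fixed, we have an acyclic directed graph $G=(N,A)$ whose arcs are the legs. Parallel arcs are allowed. If the ships are independent, as in [1], each is treated separately and $G$ is a *route*: its nodes are $0,\ldots,n$ and leg $j$ goes from $j-1$ to $j$. Ships that must meet or wait for one another give a general acyclic graph, which we call a *network*. We write $x^+=\max(x,0)$, and $t(P)$ for the sum of a vector $t$ over a path $P$.

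**2.1. Hard time windows.** Each node $i$ has a bounded window $[a_i,b_i]$. Each arc $e$ has travel time $\bar t_e+\delta_e$, where $\delta_e$ is its delay. A *schedule for* $\delta$ is a vector $y\in\mathbb R^N$ with

$$y_j-y_i\ge \bar t_e+\delta_e\quad (e=(i,j)\in A),\qquad a_i\le y_i\le b_i\quad(i\in N).$$

We call $\delta$ *admissible* if it has a schedule. Serving each node as early as possible shows that this holds if and only if

$$a_i+\bar t(P)+\delta(P)\le b_j\qquad\text{for all } i,j \text{ and all paths } P \text{ from } i \text{ to } j, \tag{1}$$

see [7, 1]. The plan is robust for $\mathcal T=\bar t+\Delta$ when every $\delta\in\Delta$ is admissible. For deviations $\hat t\ge0$ and an integer $\Gamma\ge1$, the budget polytope is

$$\Delta_\Gamma=\Big\{(\hat t_e\xi_e)_{e\in A}:\ \xi\in[0,1]^A,\ \sum_e\xi_e\le\Gamma\Big\}.$$

**2.2. Costs.** More generally, let $h_i$ and $c_e$ be convex functions from $\mathbb R$ to $[0,+\infty]$, and define

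$$C(y,\delta)=\sum_{i\in N}h_i(y_i)+\sum_{e=(i,j)\in A}c_e(y_j-y_i-\bar t_e-\delta_e).$$

The function $h_i$ prices earliness and lateness. The function $c_e$ prices waiting when its argument is positive and faster sailing when it is negative. Hard time windows are the case where $h_i$ vanishes on $[a_i,b_i]$, $c_e$ vanishes on $[0,\infty)$, and both are infinite elsewhere.

**2.3. Recourse.** A *rule* is a map $\delta\mapsto y(\delta)$. It is *feasible on* a set if $y(\delta)$ is a schedule for each $\delta$ in that set. An arc is *upstream* of node $j$ if it lies on a path ending at $j$. A rule is *nonanticipative* if each $y_j$ depends only on the delays upstream of $j$.

## 3. General uncertainty sets

On a route, a single affine rule serves all uncertainty sets. It lets each delay propagate with a weight that decreases as the route accumulates slack. Slack is measured on a logarithmic scale, an idea taken from randomized doubling [9]. The constant $\mathrm e$ also arises in online speed scaling with deadlines [2].

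**Theorem 1.** *Consider a route with hard time windows for which $\delta=0$ is admissible. There is a nonanticipative affine rule, depending only on $\bar t$, $a$ and $b$, that is feasible on $\mathrm e^{-1}\Delta$ for every set $\Delta\subset\mathbb R^n_+$ of admissible delays.*

*For every $\beta>\mathrm e^{-1}$, there are a route and a polytope $\Delta\subset\mathbb R^n_+$ of admissible delays such that no nonanticipative affine rule is feasible on $\beta\Delta$.*

*Proof:* **The rule.** Shifting each window by the nominal time needed to reach its node, we may assume $\bar t=0$. Schedules for nonnegative delays are then nondecreasing. We may therefore replace $a_j$ by $\max_{i\le j}a_i$ and $b_j$ by $\min_{i\ge j}b_i$, which makes $a$ and $b$ nondecreasing. By (1), every $\delta\in\mathrm e^{-1}\Delta$ satisfies

$$\delta_i+\dots+\delta_j\le \mathrm e^{-1}(b_j-a_{i-1}),\qquad 1\le i\le j\le n. \tag{2}$$

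Let $\ell_j$ be the largest number in $[0,1]$ such that

$$\mathrm e^{\ell_j}(b_j-a_j)\le b_j-a_{j-1}. \tag{3}$$

Equality holds in (3) whenever $\ell_j<1$. The rule is

$$y_j(\delta)=a_j+\sum_{i=1}^{j}(1-\ell_i-\dots-\ell_j)^+\,\delta_i .$$

Clearly $y_j\ge a_j$ and $y_0=a_0$. Fix $j\ge1$. For $s\in[0,1)$, let $B(s)$ be the sum of $\delta_i$ over the indices $i\le j$ with $\ell_i+\dots+\ell_{j-1}<1-s$. Then

$$y_{j-1}+\delta_j=a_{j-1}+\int_0^1B(s)\,ds,\qquad y_j=a_j+\int_{\ell_j}^1B(s)\,ds. \tag{4}$$

The indices in $B(s)$ form an interval $\{i,\ldots,j\}$. For $i\le k<j$ we have $\ell_k<1$ and $b_k\le b_j$, so that $b_j-a_{k-1}\le\mathrm e^{\ell_k}(b_j-a_k)$. Chaining these inequalities and using (2) gives

$$B(s)\le \mathrm e^{-1}(b_j-a_{i-1})\le \mathrm e^{-s}(b_j-a_{j-1}).$$

Together with (3) and (4), this yields

$$y_{j-1}+\delta_j-y_j\le a_{j-1}-a_j+(1-\mathrm e^{-\ell_j})(b_j-a_{j-1})\le0 .$$

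Finally, if $\ell_j=1$ then $y_j=a_j$. Otherwise $y_j-a_j\le \mathrm e^{-\ell_j}(b_j-a_{j-1})=b_j-a_j$. Hence $y(\delta)$ is a schedule for $\delta$.

**Tightness.** Let $q>1$ and $\bar t=0$. Node $j<n$ has window $[-q^{-j-1},0]$ and node $n$ has window $[0,0]$. The nonnegative admissible delays form the full-dimensional polytope

$$\Delta=\Big\{\delta\ge0:\ \sum_{i\ge l}\delta_i\le q^{-l},\ l=1,\ldots,n\Big\}.$$

Suppose a nonanticipative affine rule is feasible on $\beta\Delta$. Its waiting times have the form

$$y_j(\beta\delta)-y_{j-1}(\beta\delta)-\beta\delta_j=w_j-\sum_{i\le j}g_{ij}\delta_i\ \ge0,\qquad\delta\in\Delta .$$

Since $y_0$ and $y_n$ are constant, summing over $j$ gives $\sum_{j\ge i}g_{ij}=\beta$ for every $i$. At $\delta=0$, the windows give $\sum_{j\ge l}w_j\le q^{-l}$.

Put $\kappa=(\mathrm e\ln q)/q$. The inequality $\mathrm e x\le\mathrm e^x$ shows that $\kappa k\le q^{k-1}$ for all $k\ge 1$. Hence the vector equal to $\kappa q^{-j}$ on legs $1,\ldots,j$ and to zero elsewhere lies in $\Delta$. It follows that $q^jw_j\ge\kappa\sum_{i\le j}g_{ij}$. Summing over $j$ and writing $q^j=1+\sum_{l=1}^j(q^l-q^{l-1})$, we obtain

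$$\kappa\beta n\le\sum_{j}q^jw_j\le 1+n(1-1/q).$$

As $n\to\infty$, this bound on $\beta$ tends to $(q-1)/(\mathrm e\ln q)$, which tends to $\mathrm e^{-1}$ as $q\to1$. ∎

## 4. Budget uncertainty polytope

We now allow any network and restrict the delays to $\Delta_\Gamma$. For $\Gamma\ge2$ and $\beta\in(0,1)$, put

$$r=\frac{\Gamma}{\Gamma-1},\qquad m_i=\big(1-(1-\beta)r^i\big)^+,\qquad M(p)=\sum_{i=1}^pm_i .$$

The sequence $(m_i)_{i\ge1}$ is nonincreasing, lies in $[0,\beta]$ and is eventually zero. Let $\beta_\Gamma$ be the solution of

$$2\sum_{i\ge1}m_i=(1-\beta)\Gamma. \tag{5}$$

It exists and is unique, because the left side is continuous and nondecreasing from $0$ to $\infty$, while the right side decreases. We set $\beta_1=1$. For instance, $\beta_2=2/3$ and $\beta_3=13/21$.

Since $r\ge\mathrm e^{1/\Gamma}$, the quantity $\Gamma^{-1}\sum_i m_i$ is at most

$$\int_0^\infty(1-(1-\beta)\mathrm e^x)^+dx=-\beta-\ln(1-\beta),$$

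and it converges to this integral as $\Gamma\to\infty$. Thus $\beta_\Gamma\ge\beta_\infty$ and $\beta_\Gamma\to\beta_\infty$, where $\beta_\infty=0.5360\ldots$ solves $1+\beta+2\ln(1-\beta)=0$. Its inverse is $1.865\ldots$.

**Theorem 2.** *Consider a network with hard time windows in which every $\delta\in\Delta_\Gamma$ is admissible. Some nonanticipative affine rule is feasible on $\beta_\Gamma\Delta_\Gamma$.*

*For every $\beta>\beta_\Gamma$, there is such a network in which no affine rule, nonanticipative or not, is feasible on $\beta\Delta_\Gamma$.*

The theorem follows from Propositions 1, 2 and 3 below. Both directions use the next lemma.

**Lemma 1.** *For $\Gamma\ge 2$, $\beta\in(0,1)$ and $p\ge1$, we have $p-M(p)\ge\Gamma(\beta-m_p)$, with equality if $m_p>0$.*

*Proof:* Let $\tilde m_i=1-(1-\beta)r^i$. Summing the geometric series gives $\sum_{i\le p}(1-\tilde m_i)=\Gamma(\beta-\tilde m_p)$. This proves equality as long as $\tilde m_p\ge0$. At the first $p$ with $\tilde m_p<0$, it gives $p-M(p)=\Gamma\beta-(\Gamma-1)\tilde m_p\ge\Gamma\beta$. From there on, $p-M(p)$ increases. ∎

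**4.1. Two timetables.** We look for an early timetable $E\in\mathbb R^N$, a late timetable $L\in\mathbb R^N$ and buffers $s\in\mathbb R^A_+$ such that $a\le E\le L\le b$ and, for each arc $e=(i,j)$,

$$E_j-E_i\ge\bar t_e+s_e,\qquad L_j-L_i\ge \bar t_e+s_e, \tag{6}$$

$$L_j-E_i-\bar t_e-s_e\ge\Gamma(\beta\hat t_e-s_e). \tag{7}$$

The buffer absorbs part of a delay, and the remainder is passed downstream. A split into a static and a linear part is also the basis of [11], following the threshold algorithms of [12]. Here the thresholds must vary from arc to arc and be consistent along all paths.

**Proposition 1.** *Let $(E,L,s)$ be as above. For $\delta\in\beta\Delta_\Gamma$, write $\delta_e=\beta\hat t_e\xi_e$, with $\xi_e=0$ if $\hat t_e=0$. Let $p_j$ be the sum of $\xi_e/\Gamma$ over the arcs upstream of $j$. Then*

$$y_j=(1-p_j)E_j+p_jL_j$$

*is a nonanticipative affine rule that is feasible on $\beta\Delta_\Gamma$.*

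*Proof:* The windows hold because $p_j\in[0,1]$. For $e=(i,j)$, acyclicity gives $p_j-p_i\ge\xi_e/\Gamma$. Moreover,

$$y_j-y_i=(1-p_j)(E_j-E_i)+p_i(L_j-L_i)+(p_j-p_i)(L_j-E_i).$$

The left side of (7) is nonnegative by (6) and $E\le L$. Hence

$$y_j-y_i\ge\bar t_e+s_e+\xi_e(\beta\hat t_e-s_e)\ge\bar t_e+\delta_e.\qquad∎$$

**Proposition 2.** *If every $\delta\in\Delta_\Gamma$ is admissible, then such $(E,L,s)$ exist for $\beta=\beta_\Gamma$.*

*Proof:* See Appendix A. ∎

The conditions on $(E,L,s)$ form a linear program with $O(|N|+|A|)$ variables and constraints, so the rule is easy to compute.

**4.2. A matching lower bound.** In the worst case, general affine rules do no better than two timetables.

**Proposition 3.** *For every $\beta>\beta_\Gamma$, there is a network in which all of $\Delta_\Gamma$ is admissible and no affine rule is feasible on $\beta\Delta_\Gamma$.*

*Proof:* For $\Gamma=1$, a single leg with a tight window suffices. Let $\Gamma\ge2$. We may assume $\beta<1$. Choose $I\ge\Gamma$ with $m_i=0$ for $i>I$, and let $n>2I$.

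The nodes are $0,\ldots,n$. Nodes $i-1$ and $i$ are joined by a bundle of $\Gamma$ parallel arcs with $\bar t_e=0$ and $\hat t_e=1$, as if $\Gamma$ ships met at every port. The windows are

$$a_i=(\Gamma-n+i)^+,\qquad b_i=\min(i,\Gamma).$$

Then $b_j-a_i\ge\min(j-i,\Gamma)$ for $i\le j$, so all of $\Delta_\Gamma$ is admissible by (1).

Suppose an affine rule is feasible for the delays $\beta\xi$. By averaging over the permutations of each bundle, we may assume that it depends only on the totals $X_i$ of $\xi$ over the bundles. The vector $X$ ranges over the simplex with vertices $X^0=0$ and $X^i=\Gamma\mathbf 1_i$, where $\mathbf 1_i$ is the $i$-th unit vector.

The affine function $D_i=y_i-y_{i-1}$ is nonnegative on this simplex, and it is at least $\beta$ when $X_i=1$. Let $s_i=\min_{j\ne i}D_i(X^j)\ge0$, where $j$ may be $0$. Evaluating $D_i$ at $\Gamma^{-1}X^i+(1-\Gamma^{-1})X^j$ for a minimizing $j$ gives

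$$D_i(X^i)\ge\Gamma\beta-(\Gamma-1)s_i. \tag{8}$$

In scenario $X^i$, the bound $y_i-y_0\le i$ and (8) imply

$$(\Gamma-1)s_i\ge s_1+\dots+s_{i-1}+\Gamma\beta-i .$$

By Lemma 1, the positive $m_i$ satisfy the same relation with equality. Induction gives $s_i\ge m_i$. The bound $y_n-y_{n-i}\le i$ gives $s_{n+1-i}\ge m_i$ in the same way.

Since $\sum_is_i\le\sum_iD_i(0)=\Gamma$, some $i$ with $I<i\le n-I$ has $s_i\le\Gamma/(n-2I)$. For this $i$,

$$\Gamma=\sum_lD_l(X^i)\ge2\sum_{l\ge1}m_l+\Gamma\beta-\frac{\Gamma(\Gamma-1)}{n-2I}.$$

As $\beta>\beta_\Gamma$, we have $2\sum_l m_l>(1-\beta)\Gamma$. The last display therefore fails for large $n$. ∎

**4.3. A formulation with two schedules.** We return to the $\mathcal T$-$VRPTW$ of [1], with independent ships and a budget $\Gamma$ for each. Keep the routing variables and constraints. Replace the scenario schedules by $E$, $L$ and $s\ge0$, with $a\le E\le L\le b$. On the arcs that are used, impose (6) and (7) with $\beta=1$, linearized as in [1].

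Applied to each route, Proposition 1 shows that every plan accepted by this formulation is robust for the deviations $\hat t$. Proposition 2 shows that every plan that is robust for $\hat t/\beta_\Gamma$ is accepted. The size is a constant multiple of that of the deterministic formulation. For comparison, the exact formulation of [14] has $\Gamma+1$ time variables per node.

## 5. Waiting, lateness and speed costs

When waiting has a price or ships can speed up, serving each node as early as possible is no longer optimal, and the recourse problem becomes a multistage control problem. In this section, the deviations $\hat t_j$ may have either sign.

**Theorem 3.** *Consider a route with convex costs $h_j,c_j:\mathbb R\to[0,+\infty]$. Suppose some nonanticipative rule has cost at most $V<\infty$ on $\Delta_\Gamma$.*

1. *Some nonanticipative affine rule has cost at most $2V$ on $\frac12\Delta_\Gamma$. On this set, the terms of its cost have affine upper bounds whose sum is at most $2V$.*
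2. *Suppose also that the costs are polyhedral and that delays never help, meaning $\min_yC(y,\delta)\ge\min_yC(y,0)$ for all $\delta\in\Delta_\Gamma$. Then some nonanticipative affine rule has cost at most $V$ on $\frac15\Delta_\Gamma$.*

Because of the affine bounds, the guarantee of part 1 is attained by the standard affine counterpart of [3]. For polyhedral costs, that counterpart is a linear program of polynomial size. Delays never help when, for example, $\hat t\ge0$ and each $c_j$ is nonincreasing.

The proof splits each deviation in two. One part is handled by interpolation. For the other part, we replace the budget by a price on deviations, which leaves a problem on a box. There we use the following form of the theorem of [5, 13].

**Lemma 2.** *Consider a route with costs as in Theorem 3 and delays $\delta_j=d_j\xi_j$, where $d\in\mathbb R^n$. Let $\lambda$ be an affine function. Suppose some rule that is nonanticipative in $\xi$ has cost at most $\lambda(\xi)$ for all $\xi\in\{0,1\}^n$. Then there is a rule, nonanticipative and affine in $\xi$, whose cost terms have affine upper bounds on $[0,1]^n$ with sum at most $\lambda(\xi)$.*

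*Proof:* See Appendix B. ∎

*Proof of Theorem 3:* Let $J=\{j:\hat t_j\ne0\}$, and fix $\xi_j=0$ outside $J$. A *scenario* is a set $S\subseteq J$ of at most $\Gamma$ legs, which take their full deviation. Let $y_j(S)$ be the times chosen by the given rule, and let $w_j(S)$ be the resulting argument of $c_j$. Both depend only on $S\cap[1,j]$.

**Switching between scenarios.** Let $S_0,\ldots,S_n$ be a random sequence of scenarios. Put $\tilde y_j=\mathbb E\,y_j(S_j)$ and

$$\delta_j=\mathbb E\big[\hat t_j\,1_{\{j\in S_j\}}+y_{j-1}(S_j)-y_{j-1}(S_{j-1})\big]. \tag{9}$$

Then $\tilde y_j-\tilde y_{j-1}-\bar t_j-\delta_j=\mathbb E\,w_j(S_j)$.

Call $j$ a *jump* if $S_j$ and $S_{j-1}$ differ on $[1,j-1]$. The jumps divide the sequence into stretches. The terms $c_j(w_j(S_j))$ and $h_j(y_j(S_j))$ of a stretch all occur in the cost of its last scenario. As costs are nonnegative, they sum to at most $V$. Jensen's inequality gives

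$$C(\tilde y,\delta)\le V\,(1+\mathbb E[\text{number of jumps}]). \tag{10}$$

For $j\in J$, define

$$f_j=\max_S\frac{y_{j-1}(S)-y_{j-1}(\emptyset)}{\hat t_j}\ge0,\qquad\theta_j=\min(1,f_j/\Gamma),$$

and let $S^j\subseteq[1,j-1]$ be a scenario attaining the maximum.

**A rule for the delays $\theta_j\hat t_j\xi_j$.** Let $\xi\in[0,1]^J$ with $\sum_j\xi_j\le\Gamma$. For each $j$ with $f_j>0$, choose with probability $\theta_j\xi_j/f_j\le\xi_j/\Gamma$ the sequence equal to $\emptyset$ before position $j$ and to $S^j$ from position $j$ on. With the remaining probability, choose $\emptyset$ throughout.

By (9), the delays are $\theta_j\hat t_j\xi_j$. The times $\tilde y$ are nonanticipative and affine in $\xi$. The expected cost terms are affine upper bounds on the actual ones. Their sum is at most $2V$, because each sequence has at most one jump.

**A rule for the delays $(1-\theta_j)\hat t_j\xi_j$.** Now let $\xi\in\{0,1\}^J$, with no budget constraint. Start from $S_0=\emptyset$ and a counter that is uniform on $\{0,\ldots,\Gamma-1\}$. A *move* at leg $j$ increases the counter by one modulo $\Gamma$. It sets $S_j=\{j\}$ if the counter becomes $0$, and $S_j=S_{j-1}\cup\{j\}$ otherwise. Without a move, $S_j=S_{j-1}$. The size of $S_j$ never exceeds the counter plus one, so $S_j$ is a scenario. Moves will be decided by independent coins, so the counter stays uniform.

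We move only at legs with $\xi_j=1$ and $\theta_j<1$. If the move at such a leg were certain, (9) would equal $\rho_j\hat t_j$, where

$$\rho_j=1-\mathbb E\Big[1_{\{\text{counter}=\Gamma-1\}}\frac{y_{j-1}(S_{j-1})-y_{j-1}(\emptyset)}{\hat t_j}\Big]\ge1-\frac{f_j}{\Gamma}=1-\theta_j .$$

Here the counter is read before the move. The number $\rho_j$ depends only on $\xi_1,\ldots,\xi_{j-1}$. We move with probability $(1-\theta_j)/\rho_j$, so that (9) equals $(1-\theta_j)\hat t_j\xi_j$ exactly.

A jump at $j$ has probability at most $\xi_j/\Gamma$. By (10), the expected times form a nonanticipative rule of cost at most

$$\lambda(\xi)=V+\frac V\Gamma\sum_j\xi_j .$$

Lemma 2 turns it into an affine rule with the same bound. That bound is at most $2V$ when $\sum_j\xi_j\le\Gamma$.

The average of the two affine rules handles the delays $\hat t_j\xi_j/2$. Since each cost term is jointly convex in $(y,\delta)$, part 1 follows.

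**Part 2.** Let $y^*$ minimize $C(\cdot,0)$, with value $V^*$, and let $w_j^*$ be the corresponding argument of $c_j$. By hypothesis, $(y^*,w^*,0)$ minimizes $\sum h_j(y_j)+\sum c_j(w_j)$ subject to $\delta\in\Delta_\Gamma$ and $w_j-y_j+y_{j-1}+\bar t_j+\delta_j=0$.

This is a linear program. Let $\pi_j$ be optimal multipliers of its equations, and put $\pi_0=\pi_{n+1}=0$. The Lagrangian separates into $\delta$ and the individual variables $y_j$ and $w_j$. Hence $\pi^T\delta\ge0$ on $\Delta_\Gamma$, and the functions

$$c'_j(w)=c_j(w)-c_j(w_j^*)+\pi_j(w-w_j^*),$$

$$h'_j(y)=h_j(y)-h_j(y^*_j)+(\pi_{j+1}-\pi_j)(y-y_j^*)$$

are nonnegative. The cost $C'$ that they define satisfies $C=V^*+C'+\pi^T\delta$. So the given rule has $C'\le V-V^*$, and $\pi^T\delta\le V-V^*$ on $\Delta_\Gamma$.

Apply part 1 to $C'$, obtaining a rule $y'$. On $\frac15\Delta_\Gamma$, the rule $\frac35y^*+\frac25y'(\frac52\delta)$ has cost at most

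$$V^*+\tfrac45(V-V^*)+\tfrac15(V-V^*)=V.\qquad∎$$

Theorem 3 also applies to single-item inventory control with backlogging and nonnegative convex costs. The variable $y_j$ is then the stock level. Ordering legs, with $\hat t_j=0$, alternate with demand legs, on which $c_j$ is finite only at $0$. A two-sided deviation is modeled by two consecutive legs with opposite $\hat t_j$. The resulting rule is affine in the positive and negative parts of the deviations, as in [8].

## 6. Limits of affine recourse

The three guarantees cannot be combined. Example 1 is in the spirit of the example of [15].

**Theorem 4.** *Allow any two of the following: arbitrary polytopes of nonnegative delays instead of $\Delta_\Gamma$, networks instead of routes, and nonnegative convex costs instead of hard time windows. Then, for every $k\ge2$, there is an instance with $O(k^3)$ arcs and delay set $\Delta$ such that:*

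1. *some nonanticipative rule has worst-case cost $V<\infty$ on $\Delta$;*
2. *for $\beta>2/(k-1)$, every affine rule has worst-case cost on $\beta\Delta$ that is infinite if $V=0$, and at least $kV/2$ if $V>0$.*

*Proof:* Examples 1 to 3 cover the three pairs. All have $\bar t=0$. ∎

**Example 1** (network and arbitrary polytope). Take nodes $0,\ldots,k$ with windows $[0,1]$, and join consecutive nodes by $k$ parallel arcs. Let $\delta_{il}$ be the delay of arc $l$ in bundle $i$, and let $\Delta=\{\delta\ge0:\sum_i\max_l\delta_{il}\le1\}$. All of $\Delta$ is admissible.

Given an affine rule that is feasible on $\beta\Delta$, choose a bundle $i$ whose duration $D=y_i-y_{i-1}$ satisfies $D(0)\le1/k$. A delay $\beta$ on any one of its arcs forces $D\ge\beta$. Since $D$ is affine, a delay $\beta$ on all of them gives

$$D\ge k\beta-(k-1)D(0)\ge k\beta-1. \tag{11}$$

The windows impose $D\le1$, so $\beta\le2/k$.

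**Example 2** (network and costs). Take $k^2$ such bundles in series, with windows $[0,k]$, $\hat t_e=1$ and $\Gamma=k$. Let $c_e$ vanish on $[0,1]$ and be infinite elsewhere, so that no ship may wait more than one unit. The rule $y_j=\sum_{i\le j}\max_l\delta_{il}$ has cost $0$ on $\Delta_\Gamma$.

For an affine rule of finite cost on $\beta\Delta_\Gamma$, some bundle again has $D(0)\le1/k$, and (11) holds. The limit on waiting imposes $D\le1+\beta$, so $\beta\le2/(k-1)$.

**Example 3** (costs and arbitrary polytope). Take a route with $2k^3$ legs, on which waiting is free and speeding is forbidden. Node $2i$ must be served at time $i(k+1)$. Node $2i-1$ opens at time $(i-1)(k+1)+1$, and its cost is the time elapsed since opening. Only the legs $2i-1$ are delayed, by amounts $\delta_i$ in

$$\Delta=\Big\{\delta\ge0:\ \sum_i(\delta_i-1)^+\le k\Big\}.$$

Serving each node as early as possible has worst-case cost $V=k$.

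Let an affine rule have finite worst-case cost $V'$ on $\beta\Delta$, and let $Z_i(\delta)$ be its cost at node $2i-1$ under the delays $\beta\delta$. On $\Delta$, this function is affine and at least $(\beta\delta_i-1)^+$. With $\mathbf 1$ the all-ones vector,

$$\beta k-1\le Z_i(k\mathbf 1_i)=Z_i(0)+k\big(Z_i(\mathbf 1)-Z_i(\mathbf 1-\mathbf 1_i)\big)\le Z_i(0)+kZ_i(\mathbf 1).$$

Summing over $i$ gives $k^3(\beta k-1)\le(k+1)V'$. For $\beta\ge2/k$, it follows that $V'\ge k^2/2=kV/2$.

## 7. Conclusion

This paper shows that affine recourse loses only a constant factor for the robust routing model of [1], however long the routes are. This remains true after adding any one of arbitrary delay sets, synchronization under a common budget, or nonnegative convex costs. It fails after adding any two.

The constants for hard time windows are sharp in the senses stated in Theorems 1 and 2. We do not know the best constants in Theorem 3, nor the best constant in Theorem 1 for affine rules that may depend on future delays.

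## Appendix A. Proof of Proposition 2

For $\Gamma=1$, take $s=0$ and let $E$ and $L$ be the earliest and latest schedules for $\delta=0$. Then (7) follows from (1). From now on, $\Gamma\ge2$ and $\beta=\beta_\Gamma$.

**A.1. Three inequalities.** For integers $p,q,p'\ge0$, let

$$\Phi(p,q,p')=\min(p+q+p',\Gamma)-M(p)-M(p').$$

Let $\mu(p,q)\ge0$ be the average of $\beta-m_{p+1},\ldots,\beta-m_{p+q}$, with $\mu(p,0)=0$.

**Lemma 3.** *The following holds:*

1. $\Phi\ge\beta\Gamma$ *if* $p+q+p'\ge\Gamma$;
2. $\Phi\ge\beta\min(q,\Gamma)$;
3. $\Phi-\beta q\ge(\Gamma-q)\,\mu(p,q)$.

*Proof:* By (5), any two values of $M$ sum to at most $(1-\beta)\Gamma$. This proves the first claim. If $p+q+p'<\Gamma$, then $\Phi\ge q$ because $M(p)\le p$ and $M(p')\le p'$. This proves the second claim, and hence the third when $q=0$.

For $q\ge1$, we claim that

$$\Phi\ge M(p+q)-M(p)+\Gamma(\beta-m_{p+q}).$$

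If $p+q+p'<\Gamma$, this follows from $\Phi\ge p+q-M(p)$ and Lemma 1. Otherwise it follows from $M(p+q)+M(p')\le(1-\beta)\Gamma$. It remains to note that $M(p+q)-M(p)=q(\beta-\mu)$ and $\beta-m_{p+q}\ge\mu$. ∎

**A.2. The construction.** Add a source $o$ and a sink $d$. For every $i\in N$, add an arc $(o,i)$ of nominal time $a_i$ and an arc $(i,d)$ of nominal time $-b_i$, both with zero deviation. The graph remains acyclic, so every concatenation of paths is a path. It suffices to satisfy (6), (7) and $E\le L$ in this graph, with $E=L=0$ at $o$ and $d$. The new arcs then enforce $a\le E$ and $L\le b$.

For a path $P$ and $x\ge0$, let $n_P(x)$ be the number of arcs of $P$ with $\hat t_e>x$. The sum of the $\Gamma$ largest deviations on $P$ is the integral of $\min(n_P,\Gamma)$. By (1), every path $P$ from $o$ to $d$ satisfies

$$\bar t(P)+\int_0^\infty\min(n_P(x),\Gamma)\,dx\le0. \tag{12}$$

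We also define $W(P)=\int_0^\infty M(n_P(x))\,dx$.

We grow a subgraph $H$ on which $E$, $L$ and $s$ are fixed, while raising a threshold $\tau$. The tightest remaining path is always added first, much as in the critical interval algorithm of [16]. Initially, $H$ consists of the nodes $o$ and $d$, and $\tau=0$.

An *ear* is a path with at least one arc whose end nodes are in $H$ and whose arcs and inner nodes are not. Every arc outside $H$ lies on an ear. For an ear $Q$ from $u$ to $v$, put

$$\sigma(Q)=L_v-E_u-\bar t(Q),\qquad \psi_Q(\tau)=\beta\Gamma\tau+\beta\int_\tau^\infty\min(n_Q(x),\Gamma)\,dx .$$

The function $\psi_Q$ is continuous, nondecreasing and unbounded. We maintain three properties.

**(a)** The arcs of $H$ satisfy (6) and (7), and its nodes satisfy $0\le L_i-E_i\le\beta\Gamma\tau$.

**(b)** Each node $i\ne d$ of $H$ has a path $R_i$ from $o$ to $i$ with $E_i\le\bar t(R_i)+W(R_i)$. Each node $i\ne o$ of $H$ has a path $R_i'$ from $i$ to $d$ with $-L_i\le\bar t(R'_i)+W(R'_i)$.

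**(c)** Every ear $Q$ satisfies $\psi_Q(\tau)\le\sigma(Q)$.

They hold initially, by (12) and with $R_o$ and $R'_d$ empty. Whenever (b) holds, applying (12) to $R_uQR'_v$ shows that each ear $Q$ from $u$ to $v$ satisfies

$$\sigma(Q)\ge\int_0^\infty\Phi\big(n_{R_u}(x),n_Q(x),n_{R'_v}(x)\big)\,dx. \tag{13}$$

Suppose some arc is outside $H$. Raise $\tau$ to the largest value for which (c) holds. This preserves (a) and (b). There are finitely many ears, so some ear $Q$, from $u$ to $v$ say, has $\psi_Q(\tau)=\sigma(Q)$ and $\psi_Q(\tau')>\sigma(Q)$ for all $\tau'>\tau$. Since $n_Q$ is a right-continuous step function, $k:=n_Q(\tau)<\Gamma$.

Set $s_e=\beta(\hat t_e-\tau)^+$ on $Q$. Then

$$\sigma(Q)=\beta\Gamma\tau+s(Q). \tag{14}$$

Add $Q$ to $H$. Write $Q[i,j]$ for its subpath from $i$ to $j$, and define for each inner node $i$

$$E_i=E_u+(\bar t+s)(Q[u,i]),\qquad L_i=L_v-(\bar t+s)(Q[i,v]),$$

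$$R_i=R_u\,Q[u,i],\qquad R'_i=Q[i,v]\,R'_v .$$

*Property (a) is preserved.* By (14), each inner node has $L_i-E_i=\beta\Gamma\tau$, and each arc $e=(i,j)$ of $Q$ has

$$L_j-E_i-\bar t_e-s_e=\beta\Gamma\tau .$$

This gives (7), because $\beta\hat t_e-s_e\le\beta\tau$. Subtracting $L_j-E_j\le\beta\Gamma\tau$ or $L_i-E_i\le\beta\Gamma\tau$ gives the two inequalities (6).

*Property (b) is preserved.* Let $Q'=Q[u,i]$. We show that $s(Q')\le W(R_uQ')-W(R_u)$. The argument for $R'_i$ is symmetric. Put $k'=n_{Q'}(\tau)$ and consider the following functions of $x$:

$$p=n_{R_u},\qquad p'=n_{R'_v},\qquad q=\min(n_Q,k),\qquad q'=\min(n_{Q'},k').$$

They satisfy $q'\le q\le k$. With integrals over $[0,\infty)$,

$$\beta\int q=\beta k\tau+s(Q),\qquad\beta\int q'=\beta k'\tau+s(Q').$$

The function $\Phi$ is nondecreasing in its second argument. So (13), (14) and Lemma 3.3 give

$$\beta(\Gamma-k)\tau=\sigma(Q)-\beta\int q\ \ge\int\big(\Phi(p,q,p')-\beta q\big)\ \ge(\Gamma-k)\int\mu(p,q).$$

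Hence $\int\mu(p,q)\le\beta\tau$. Since $(m_i)$ is nonincreasing and $q'\le q$,

$$M(p+q')-M(p)\ge q'\big(\beta-\mu(p,q)\big)\ge\beta q'-k'\mu(p,q).$$

Integrating, and using $n_{Q'}\ge q'$, we obtain

$$W(R_uQ')-W(R_u)\ge\beta k'\tau+s(Q')-k'\beta\tau=s(Q').$$

*Property (c) is preserved.* Let $P$ be an ear of the enlarged subgraph, from $i$ to $j$. Let $Q_1=Q[u,i]$ if $i$ is an inner node of $Q$, and let $Q_1$ be empty otherwise. Define $Q_2=Q[j,v]$ in the same way. Then $P^*=Q_1PQ_2$ was an ear before $Q$ was added, and

$$\sigma(P)=\sigma(P^*)-s(Q_1)-s(Q_2).$$

If $n_{P^*}(\tau)\le\Gamma$, then $\psi_P(\tau)=\psi_{P^*}(\tau)-s(Q_1)-s(Q_2)$. So (c) for $P$ follows from (c) for $P^*$.

Otherwise, the path $R_iPR'_j$, which contains $P^*$, has more than $\Gamma$ arcs with deviation above $\tau$. Apply (13) to $P$, which is allowed because (b) has been restored. For $x\le\tau$, the integrand is at least $\beta\Gamma$ by Lemma 3.1. For $x>\tau$, it is at least $\beta\min(n_P(x),\Gamma)$ by Lemma 3.2. Hence $\sigma(P)\ge\psi_P(\tau)$.

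Each step adds at least one arc. At the end, $H$ is the whole graph, and (a) proves the proposition. ∎

## Appendix B. Proof of Lemma 2

We follow the supermodularity argument of [13]. We give it in full because we need infinite costs and a bound that depends on $\xi$.

The given rule evaluates each cost function at finitely many points. Replace the function by its piecewise linear interpolation at these points, with value $+\infty$ outside their convex hull. This can only increase the function, and it keeps the cost of the rule. All finite minima below are then attained.

Write $\lambda(\xi)=\lambda_0+\sum_j\lambda_j\xi_j$. Define convex functions by $F_n=0$ and

$$U_j(x)=\min_y\big[c_j(y-x)+h_j(y)+F_j(y)\big],$$

$$F_{j-1}(y)=\max_{\xi_j\in\{0,1\}}\big[U_j(y+\bar t_j+d_j\xi_j)-\lambda_j\xi_j\big].$$

Backward induction along the given rule shows that its starting time $y_0$ satisfies $h_0(y_0)+F_0(y_0)\le\lambda_0$.

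We construct affine functions $y_j$ and $z_j$ of $\xi_1,\ldots,\xi_j$ such that

$$z_j+F_j(y_j)\le\lambda_0\quad\text{on }\{0,1\}^j, \tag{15}$$

where $z_j+\sum_{i=1}^j\lambda_i\xi_i$ is a sum of affine upper bounds on the cost terms up to node $j$. We start with $z_0=h_0(y_0)$. The case $j=n$ proves the lemma, since convexity extends the bounds from the vertices to the whole cube.

Assume (15) for $j-1$. Put $x=y_{j-1}+\bar t_j+d_j\xi_j$ and $z=z_{j-1}-\lambda_j\xi_j$. Then $f=z+U_j(x)$ is at most $\lambda_0$ on $\{0,1\}^j$. For this step, complement variables as needed so that all coefficients of $x$ are nonnegative.

A permutation $\omega$ defines a chain of vertices from $0$ to $\mathbf 1$. Let $I_\omega g$ be the affine function that agrees with a function $g$ on this chain. We use three facts.

First, let $g$ be a convex function of an affine form whose coefficients all have the same sign, and suppose $g$ is finite at $0$ and $\mathbf 1$. Then $g$ is finite and supermodular on $\{0,1\}^j$, and $g\le I_\omega g$. To see this, reach any vertex from $0$ by raising its coordinates in the order $\omega$. Each increment of $g$ is at most the corresponding increment along the chain.

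Second, every point of the cube lies in the convex hull of some chain, so $\min_\omega I_\omega f\le\lambda_0$ on the cube. By the minimax theorem, there are convex weights $\nu_\omega$ with $\sum_\omega\nu_\omega I_\omega f\le\lambda_0$ on the cube.

Third, let $\eta(x)$ be the smallest minimizer in the definition of $U_j(x)$. Where $U_j$ is finite, $x<x'$ implies

$$\eta(x)\le\eta(x')\le\eta(x)+x'-x.$$

If the first inequality failed, convexity of $c_j$ would make $\eta(x')$ a smaller minimizer for $x$. If the second failed, convexity of $h_j+F_j$ would make $\eta(x)+x'-x$ a smaller minimizer for $x'$.

Now let $y^\omega=I_\omega[\eta(x)]$. By the third fact, $y^\omega$ has nonnegative coefficients and $y^\omega-x$ has nonpositive coefficients. By the first fact, each of $c_j(y^\omega-x)$, $h_j(y^\omega)$ and $F_j(y^\omega)$ is at most its interpolation along $\omega$. These three interpolations and $z$ add up to $I_\omega f$. Set

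$$y_j=\sum_\omega\nu_\omega y^\omega,\qquad z_j=z+\sum_\omega\nu_\omega\big(I_\omega[c_j(y^\omega-x)]+I_\omega[h_j(y^\omega)]\big).$$

By convexity, the two averaged interpolations bound $c_j(y_j-x)$ and $h_j(y_j)$, and

$$z_j+F_j(y_j)\le\sum_\omega\nu_\omega I_\omega f\le\lambda_0.$$

This is (15) for $j$. ∎
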